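# Inflation paths and the solvability of an equilibrium problem with price-dependent budgets

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the problem of Naniewicz (2002), in which $m$ traders minimize their objectives under continuous positive budgets depending on the prices of $n$ goods, and the total demand must be a subgradient of a convex function $\Phi$. A solution is shown to exist whenever $\Phi$ is coercive and there is no *inflation path*, that is, no curve along which the value of supply runs from zero to infinity while staying below the total budget. The objectives may be quasiconvex and nonsatiated, subject to mild semicontinuity and boundedness assumptions. For differentiable $\Phi$ the two conditions are also necessary for solvability with all such objectives and all divisions of the total budget. For nondifferentiable $\Phi$ they remain necessary and sufficient if the division may also depend on sales revenues. For a fixed positive supply and convex objectives, the criterion stays necessary when $m$ is prescribed, with exactly two exceptions: one trader with several goods, and two traders with three goods.

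**Keywords:** economic equilibrium, price-dependent budgets, subdifferential, continuation, coercivity.

## 1. Introduction

Let $m$ traders choose bundles $x_j\in\mathbb R^n_+$ so as to minimize objectives $V_j$ under budget constraints $\langle A_j\pi,x_j\rangle\le\phi_j(\pi)$. The price vector $\pi\in\mathbb R^n_+$ is also unknown. It is tied to the bundles by the law $\sum_jA_j^Tx_j\in\partial\Phi_+(\pi)$, where $\Phi_+$ is a convex function $\Phi$ restricted to $\mathbb R^n_+$. The budgets are continuous and positive, and $\phi=\sum_j\phi_j$ denotes their total.

Naniewicz (2002, Theorem 3) proved that a solution exists if the objectives are convex, finite and subject to conditions which force satiation, and if

$$\{\tau\in\mathbb R^n_+:\ \Phi(\tau)\le\phi(\tau)+\Phi(0)\}\quad\text{is bounded.}\tag{1}$$

We replace this growth restriction by a topological criterion: $\Phi$ is coercive and $(\Phi,\phi)$ has no inflation path. Our aims are to:

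1. Prove that the criterion, which is strictly weaker than (1), gives existence for all quasiconvex objectives satisfying (H1) and (H2) below (Theorem 1);
2. Prove that, for differentiable $\Phi$, it is necessary for solvability with all such objectives and all divisions of $\phi$, so that no weaker condition on $(\Phi,\phi)$ will do (Theorem 2);
3. Obtain the same equivalence without differentiability, when the division of $\phi$ may depend on revenues as well as prices (Theorem 3);
4. Find, for $\Phi=\langle S,\cdot\rangle$ with $S>0$ and convex objectives, all pairs $(m,n)$ for which the criterion is necessary (Theorem 4).

Section 2 contains the hypotheses. Existence is proved in Sections 3 and 4 and compared with (1) in Section 5. Section 6 deals with necessity, Section 7 with fixed supply, and Section 8 gives examples.

In economic terms, $\Phi$ is the profit function of the supply side. Later work on this model treated budgets which are positively homogeneous of degree at most one (Naniewicz and Nockowska, 2006), the Arrow–Debreu–McKenzie economy (Nockowska-Rosiak, 2009), and Walrasian budgets in reflexive spaces (Naniewicz, 2007). Donato et al. (2016) handled noncoercive exchange economies by variational inequalities. Tao et al. (2026, Theorem 13) proved existence for constant budgets, convex production and concave, monotone, locally nonsatiated utilities. These results give sufficient conditions for budgets of a special form. Some of them admit vanishing budgets or infinitely many goods, which we do not consider. Our weakening of the assumptions on $V_j$ follows familiar lines. What appears to be new is the criterion, its necessity, and the count of traders.

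Several ideas are borrowed. Alternatives between a solution and an unbounded family are well known in complementarity theory (Eaves, 1971; Isac et al., 1997). Expenditures serve as coordinates in Shapley and Shubik (1977), and our map (4) is a dual form of the producer's response in Tao et al. (2026). The passage from a continuous map to a market goes back to Uzawa (1962). Section 7 uses lower envelopes as in Afriat (1967), and the utility frontier in the spirit of Negishi (1960).

## 2. Statement of the problem

We write $x>0$, or $x\in\mathbb R^n_{++}$, if all coordinates of $x$ are positive. The norm $|x|$ is the sum of the absolute values of the coordinates. The unit vectors are $e_1,\dots,e_n$, and $e$ is their sum. The operations $x\bullet y$ and $x/y$ are the coordinatewise product and quotient. Put $\Delta=\{q\ge0:|q|=1\}$ and $\Delta^\circ=\Delta\cap\mathbb R^n_{++}$.

Throughout, $\Phi:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is convex, lower semicontinuous and finite at some $\tau_0>0$. The function $\Phi_+$ equals $\Phi$ on $\mathbb R^n_+$ and $+\infty$ elsewhere. The total budget $\phi:\mathbb R^n_+\to(0,\infty)$ is continuous.

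A *trader* consists of an $n\times n$ matrix $A_j$ with nonnegative entries, a continuous function $\phi_j:\mathbb R^n_+\to(0,\infty)$, and a function $V_j:\mathbb R^n_+\to\mathbb R\cup\{+\infty\}$ such that:

**(H1)** $V_j$ is quasiconvex and lower semicontinuous, $V_j(0)<\infty$, and $\liminf_{t\uparrow1}V_j(tx)\le V_j(x)$ for all $x$;

**(H2)** the set $\{x\ge0:V_j(x)\le V_j(0),\ |A_j^Tx|\le r\}$ is bounded for every $r$.

Hypothesis (H1) holds for continuous quasiconvex real functions, and for convex lower semicontinuous functions finite at $0$. Hypothesis (H2) is automatic if $A_j$ has no zero row.

A *$\phi$-system* is a finite family of traders with $\sum_j\phi_j=\phi$. It is *solvable* if the following problem has a solution.

**Problem (P):** Find $\pi,x_1,\dots,x_m\in\mathbb R^n_+$ such that

$$x_j\ \text{ minimizes }V_j\text{ on }\ \{x\ge0:\langle A_j\pi,x\rangle\le\phi_j(\pi)\},\quad j=1,\dots,m,\tag*{$(PM)_j$}$$

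$$\sum_{j=1}^mA_j^Tx_j\in\partial\Phi_+(\pi).\tag*{$(PE)$}$$

**Definition.** An *inflation path* is a continuous curve $(\pi,y):(0,1)\to\mathbb R^n_{++}\times\mathbb R^n_{++}$ such that

$$y(t)\in\partial\Phi(\pi(t)),\qquad\langle\pi(t),y(t)\rangle<\phi(\pi(t))\qquad\text{for all }t,$$

and $\langle\pi(t),y(t)\rangle$ tends to $0$ as $t\to0$ and to $\infty$ as $t\to1$.

Our criterion consists of two conditions:

**(C1)** $\Phi_+(\tau)\to+\infty$ as $|\tau|\to\infty$;

**(C2)** there is no inflation path.

For comparison, Naniewicz (2002) assumes the following of each trader.

**(N)** $V_j$ is the restriction of a convex lower semicontinuous function on $\mathbb R^n$ which is finite on $\mathbb R^n_+$. The function $V_j+\langle\mu,\cdot\rangle$ attains its minimum on $\mathbb R^n_+$ for each $\mu\ge0$. The set $E_j=\{x\ge0:\langle\xi,x\rangle\le0\text{ for some }\xi\in\partial V_j(x)\}$ is bounded. The matrix $A_j$ has no zero column.

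**Remark 1.** Condition (N) implies (H1) and (H2). Indeed, $V_j$ has minimizers on $\mathbb R^n_+$, and by the sum rule they lie in $E_j$. Hence its sublevel sets in $\mathbb R^n_+$ are bounded (Rockafellar, 1970, Corollary 8.7.1). Conversely, (N) holds if $A_j=I$ and $V_j$ is a finite convex function on $\mathbb R^n$ which is coercive on $\mathbb R^n_+$, because $E_j\subset\{V_j\le V_j(0)\}$.

Two known results will be used.

**(T1)** (Yannelis and Prabhakar, 1983, Theorem 3.1.) Let $\Gamma$ assign to each point of a metric space a nonempty convex subset of a Euclidean space. If $\{\pi:\xi\in\Gamma(\pi)\}$ is open for every $\xi$, then $\Gamma$ has a continuous selection.

**(T2)** (Browder, 1960.) Let $Q\subset\mathbb R^n$ be nonempty, compact and convex, and let $f:[a,b]\times Q\to Q$ be continuous. Then $\{(r,q):f(r,q)=q\}$ has a connected subset meeting both $\{a\}\times Q$ and $\{b\}\times Q$.

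## 3. Minimization problem $(PM)_j$

Fix a $\phi$-system. Since $(PM)_j$ may have no solution at some prices, we work with approximate minimizers. For $\pi\ge0$ and $\eta>0$ let

$$v_j(\pi,\eta)=\min\{V_j(x):x\ge0,\ |x|\le1/\eta,\ \langle A_j\pi,x\rangle\le\phi_j(\pi)\},$$

$$M_j(\pi,\eta)=\{x\ge0:\langle A_j\pi,x\rangle<\phi_j(\pi),\ V_j(x)\le V_j(0),\ V_j(x)<v_j(\pi,\eta)+\eta\}.$$

**Proposition 1.** *If $\eta:\mathbb R^n_+\to(0,\infty)$ is continuous, then $\pi\mapsto M_j(\pi,\eta(\pi))$ has a continuous selection.*

*Proof.* The values are convex by quasiconvexity. If $x$ attains $v_j(\pi,\eta)$, then (H1) and $\phi_j(\pi)>0$ give $tx\in M_j(\pi,\eta)$ for some $t<1$. So the values are nonempty.

The function $v_j(\pi,\eta(\pi))$ is lower semicontinuous. Indeed, along a convergent sequence of prices the minimizers are bounded, their cluster points are feasible at the limit, and $V_j$ is lower semicontinuous. Hence $x\in M_j(\pi,\eta(\pi))$ is an open condition on $\pi$, and (T1) applies. ■

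Call $(\pi,x_1,\dots,x_m)$ an *$\eta$-solution* if $\Phi_+(\pi)<\infty$, $x_j\in M_j(\pi,\eta)$ for all $j$, and $z=\sum_jA_j^Tx_j$ satisfies

$$\Phi(\tau)-\Phi(\pi)\ge\langle z,\tau-\pi\rangle-\eta\qquad\forall\tau\ge0.\tag{2}$$

**Proposition 2.** *If (P) has no solution, then there is a continuous $\eta:\mathbb R^n_+\to(0,\infty)$ such that no $\pi$ is the price vector of an $\eta(\pi)$-solution.*

*Proof.* Suppose that $(\pi^k,x_1^k,\dots,x_m^k)$ are $\eta^k$-solutions, with $\eta^k\to0$ and $\pi^k\to\pi$. By (2) and the budget constraints,

$$\langle z^k,\tau_0\rangle\le\Phi(\tau_0)-\Phi(\pi^k)+\phi(\pi^k)+\eta^k.\tag{3}$$

The right side is bounded above. Thus the nonnegative vectors $A_j^Tx_j^k$ are bounded, and by (H2) we may assume that $x_j^k\to x_j$. The limit satisfies $(PE)$ and the budget constraints.

Let $x$ be feasible in $(PM)_j$ at $\pi$, and let $0<t<1$. For large $k$ the point $tx$ is feasible in the definition of $v_j(\pi^k,\eta^k)$, so $V_j(x_j^k)\le V_j(tx)+\eta^k$. Letting $k\to\infty$ and then $t\uparrow1$ gives $V_j(x_j)\le V_j(x)$. Hence the limit solves (P), a contradiction.

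Therefore, for each integer $R\ge1$ there is $\eta_R>0$ such that no $\eta$-solution has both $\eta\le\eta_R$ and $|\pi|\le R$. We may take $\eta_R$ nonincreasing in $R$. Let $\eta(\pi)$ be the piecewise linear function of $|\pi|$ which equals $\eta_R$ at $|\pi|=R-1$. ■

## 4. Problem $(PE)$

Assume (C1). For a vector $w>0$ of expenditures on the goods, define

$$\Pi(w)=\operatorname*{argmin}_{\tau>0}f_w(\tau),\qquad f_w(\tau)=\Phi(\tau)-\sum_{i=1}^nw_i\log\tau_i.\tag{4}$$

**Lemma 1.** *The map $\Pi$ is single-valued, continuous, and bounded on bounded sets. For $\pi,w>0$,*

$$\pi=\Pi(w)\iff w/\pi\in\partial\Phi_+(\pi),\tag{5}$$

$$\Phi(\Pi(w))\le\min\Phi_++|w|.\tag{6}$$

*Proof.* By (C1) and convexity, $\Phi_+(\tau)\ge a|\tau|-b$ for some $a>0$ and $b$. So, as $w$ ranges over a compact subset of $\mathbb R^n_{++}$, the sets $\{f_w\le f_w(\tau_0)\}$ lie in one compact subset of $\mathbb R^n_{++}$. Since $f_w$ is lower semicontinuous and strictly convex, it has a unique minimizer. If $w^k\to w>0$, then every cluster point of $\Pi(w^k)$ minimizes $f_w$, which proves continuity.

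Relation (5) is the optimality condition for (4). For $\pi=\Pi(w)$ and $\tau\ge0$ it gives $\Phi(\tau)-\Phi(\pi)\ge\langle w/\pi,\tau-\pi\rangle\ge-|w|$. This is (6), and boundedness follows from (C1). ■

Consider the open set

$$\Omega=\{w>0:\ |w|<\phi(\Pi(w))\}.$$

A *path from $0$ to $\infty$* is a continuous curve $\gamma$ on $(0,1)$ with $|\gamma(t)|\to0$ as $t\to0$ and $|\gamma(t)|\to\infty$ as $t\to1$. By (5), the formula $\gamma=\pi\bullet y$ identifies inflation paths with paths from $0$ to $\infty$ in $\Omega$.

Propositions 3 and 4 use only the following properties:

**(A)** $X$ is a closed subset of a Euclidean space, $\phi:X\to(0,\infty)$ is continuous, and $\Pi:\mathbb R^n_{++}\to X$ is continuous and bounded on bounded sets.

We take $X=\mathbb R^n_+$ except in Theorem 3.

**Proposition 3.** *Assume (A). Let $W:X\to\mathbb R^n_{++}$ be continuous, with $|W|\le\phi$. If $\Pi\circ W$ has no fixed point, then $\Omega$ contains a path from $0$ to $\infty$.*

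*Proof.* The map $F=W\circ\Pi$ has no fixed point either. It sends bounded sets into compact subsets of $\mathbb R^n_{++}$. Hence there is $a>0$ such that $|F(w)|>|w|$ whenever $|w|\le a$, and all such $w$ lie in $\Omega$. Put

$$K=\Big\{w>0:\ |w|\ge a,\ \ \frac{F(w)}{|F(w)|}=\frac w{|w|},\ \ |F(w)|\ge|w|\Big\}.$$

The last inequality is strict on $K$, so $K\subset\Omega$.

Let $b>a$. On $\{|w|\le b\}$ the map $F/|F|$ takes values in a compact convex set $Q\subset\Delta^\circ$. In particular, $K\cap\{|w|\le b\}$ is compact. Apply (T2) to $f(r,q)=F(rq)/|F(rq)|$. This gives a connected set of points $w=rq$ which meets the levels $|w|=a$ and $|w|=b$, and on which $F(w)$ is proportional to $w$. On this set $|F(w)|-|w|$ never vanishes, and it is positive at level $a$. The set therefore lies in $K$.

Cover $K$ by open balls of radius at most $1$ contained in $\Omega$, so that each bounded set meets finitely many of them. Their intersection graph is locally finite. For every $b>a$, a chain of balls joins level $a$ to level $b$. Hence one of the finitely many balls meeting level $a$ lies in an infinite component of the graph. By König's lemma, it starts an infinite sequence of distinct balls, each meeting the next.

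A polygonal line through these balls leads from level $a$ to infinity within $\Omega$. Join its initial point to the origin by a segment. ■

We can now combine the preceding results.

**Theorem 1.** *If (C1) and (C2) hold, then every $\phi$-system is solvable.*

*Proof.* Suppose that some $\phi$-system is not solvable. Take $\eta(\cdot)$ from Proposition 2 and selections $x_j(\cdot)$ from Proposition 1. Put

$$z(\pi)=\sum_jA_j^Tx_j(\pi),\qquad\varepsilon(\pi)=\frac1n\min\{\eta(\pi),\ \phi(\pi)-\langle\pi,z(\pi)\rangle\}>0,$$

$$W(\pi)=\pi\bullet z(\pi)+\varepsilon(\pi)e.\tag{7}$$

Then $W$ is continuous, $W>0$ and $|W|\le\phi$. By (C2) and Proposition 3, there is $\pi$ with $\pi=\Pi(W(\pi))$. Thus $\pi>0$, and (5) gives $z+\varepsilon e/\pi\in\partial\Phi_+(\pi)$. Consequently,

$$\Phi(\tau)-\Phi(\pi)\ge\langle z,\tau-\pi\rangle-n\varepsilon\qquad\forall\tau\ge0.$$

So $(\pi,x_1(\pi),\dots,x_m(\pi))$ is an $\eta(\pi)$-solution, contrary to the choice of $\eta$. ■

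## 5. Special cases

**Corollary 1.** *Conditions (C1) and (C2) hold, and hence every $\phi$-system is solvable, in each of the following cases:*

*(i) Condition (1) holds.*

*(ii) Condition (C1) holds, and the minimizers of $\Phi_+$ lie in a bounded, relatively open set $O\subset\mathbb R^n_+$ such that $\langle\pi,y\rangle\ge\phi(\pi)$ for all $\pi$ on its relative boundary and all $y\in\partial\Phi_+(\pi)$.*

*Proof.* (i) Condition (1) forces $\Phi(0)<\infty$ and makes $\{\Phi_+\le\Phi(0)\}$ bounded, which gives (C1). Along an inflation path, (6) yields $\Phi(\pi(t))\le\Phi(0)+\phi(\pi(t))$. Then $\pi(t)$ is bounded by (1). This is impossible, because $\phi(\pi(t))\to\infty$ as $t\to1$.

(ii) Along an inflation path, (6) and (C1) give $\pi(t)\in O$ for small $t$, while $|\pi(t)|\to\infty$ as $t\to1$. So the path meets the boundary of $O$, which the hypothesis excludes. ■

By part (i) and Remark 1, Theorem 1 contains the existence assertion of Naniewicz (2002, Theorem 3).

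**Remark 2.** Let $\Phi$ be finite, sublinear and positive on $\mathbb R^n_+\setminus\{0\}$, and let $\phi(\tau)=\Phi(\tau)+(1-|\tau|)^+$. This is an Arrow–Debreu total income with a dividend of the kind used by Bergstrom (1976). The set in (1) is the whole orthant. Part (ii) nevertheless applies with $O=\{|\tau|<1\}$, since $\langle\pi,y\rangle=\Phi(\pi)$ for $y\in\partial\Phi_+(\pi)$.

## 6. Necessity

We first prove a converse of Proposition 3 in which the whole budget is spent.

**Proposition 4.** *Assume (A). Let $\Pi$ be injective, and let $\Omega$ contain a path from $0$ to $\infty$. Then there is a continuous $\Theta:X\to\Delta^\circ$ such that*

$$\Pi(\phi(\pi)\Theta(\pi))\ne\pi\qquad\forall\pi\in X.\tag{8}$$

*If $n\ge4$, one can take $\Theta=p\circ\theta$ with continuous $\theta:X\to(0,1)$ and $p:(0,1)\to\Delta^\circ$.*

*Proof.* Call $q\in\Delta^\circ$ *forbidden at $\pi$* if $\Pi(\phi(\pi)q)=\pi$. This relation is closed in $X\times\Delta^\circ$. At most one $q$ is forbidden at each $\pi$, and for this $q$ we have $\phi(\pi)q\notin\Omega$. If $n=1$, then $\Omega=(0,\infty)$ and nothing is forbidden. So let $n\ge2$.

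Since $\Omega$ is open, we may take the path $\gamma$ to be piecewise linear, with vertices $a_k$, $k\in\mathbb Z$, whose parameters accumulate only at $0$ and $1$. Perturb the vertices one at a time, each time avoiding finitely many proper affine subspaces. In this way we arrange that $|a_k|\ne|a_{k+1}|$ and, if $n\ge4$, that any four vertices are linearly independent. Write $\gamma(s)=\rho(s)p(s)$, where $\rho=|\gamma|$.

**Case 1: $n\ge4$.** The map $p$ is injective, because a relation $\gamma(s)=\lambda\gamma(s')$ involves at most four vertices. So at each $\pi$ at most one $s$ has $p(s)$ forbidden. For this $s$ we have $\rho(s)\ne\phi(\pi)$, since $\gamma(s)\in\Omega$. Put

$$\Gamma(\pi)=\begin{cases}(0,1)&\text{if there is no such }s,\\(s,1)&\text{if }\rho(s)<\phi(\pi),\\(0,s)&\text{if }\rho(s)>\phi(\pi).\end{cases}$$

Let $\xi\in(0,1)$, $\pi_k\to\pi$ and $\xi\notin\Gamma(\pi_k)$, with corresponding parameters $s_k$. Along a subsequence, either $s_k\ge\xi$ and $\rho(s_k)<\phi(\pi_k)$, or $s_k\le\xi$ and $\rho(s_k)>\phi(\pi_k)$. In both cases the limits of $\rho$ at $0$ and $1$ keep $s_k$ in a compact subset of $(0,1)$.

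At a cluster point $s$, the vector $p(s)$ is forbidden at $\pi$. The same two inequalities hold there, because $\rho(s)\neq\phi(\pi)$. Hence $\xi\notin\Gamma(\pi)$. By (T1), $\Gamma$ has a continuous selection $\theta$, and $p\circ\theta$ satisfies (8).

**Case 2: $n=2$ or $3$.** Let $h$ be a homeomorphism of $\Delta^\circ$ onto $\mathbb K$, where $\mathbb K=\mathbb R$ for $n=2$ and $\mathbb K=\mathbb C$ for $n=3$. For $u\in\mathbb K\setminus\{0\}$, let $\operatorname{sgn}u$ be $u$ divided by its modulus.

Put $\kappa(s)=1$ if $\rho$ increases near $s$, $\kappa(s)=-1$ if it decreases near $s$, and $\kappa(s)=0$ at local extrema. The level sets of $\rho$ have locally bounded cardinality, and $\sum_{\rho(s)=r}\kappa(s)=1$ for every $r>0$. For $r>0$ and $\zeta\in\mathbb K$ with $rh^{-1}(\zeta)$ off the path, define

$$v(r,\zeta)=\prod_{\rho(s)=r}\big[\operatorname{sgn}(h(p(s))-\zeta)\big]^{\kappa(s)}.$$

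This function is continuous. Indeed, a root of $\rho(s)=r$ with $\kappa\ne0$ moves continuously with $r$. Near a local extremum, roots appear in pairs with opposite exponents, and the product of their two factors tends to $1$ as they merge. Since the exponents add up to $1$,

$$v(r,\zeta)/\operatorname{sgn}(-\zeta)\to1\quad\text{as }\zeta\to\infty,\tag{9}$$

uniformly for $r$ in compact subsets of $(0,\infty)$.

If nothing is forbidden at $\pi$, let $\Gamma(\pi)=\mathbb K$. If $h^{-1}(\zeta)$ is forbidden at $\pi$, let

$$\Gamma(\pi)=\big\{\xi\in\mathbb K:\ \operatorname{Re}\big[(\xi-\zeta)\,\overline{v(\phi(\pi),\zeta)}\big]>0\big\}.$$

These sets are nonempty and convex. Suppose that $\pi_k\to\pi$ and $\xi\notin\Gamma(\pi_k)$. By (9), the corresponding points $\zeta_k$ are bounded, and passing to a cluster point gives $\xi\notin\Gamma(\pi)$. So (T1) provides a continuous selection $\xi(\cdot)$. Since $\zeta\notin\Gamma(\pi)$, the map $\Theta=h^{-1}\circ\xi$ satisfies (8). ■

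By (5), the map (4) is injective under the following hypothesis, which holds if $\Phi$ is differentiable on $\mathbb R^n_{++}$.

**(D)** For each $\pi>0$, the set $\partial\Phi(\pi)$ contains at most one positive vector.

**Remark 3.** An unsolvable system can be enlarged to any greater number of traders. Replace the first trader by $k$ traders with objective $V_1(k\,\cdot)$, matrix $A_1$ and budget $\phi_1/k$. If they choose $x^1,\dots,x^k$, then each $kx^l$ solves $(PM)_1$, and so does the average $x^1+\dots+x^k$ of these points. The new system is therefore unsolvable too.

**Theorem 2.** *Assume (D) and fix $m\ge n$. The following are equivalent:*

*(a) Conditions (C1) and (C2) hold.*

*(b) Every $\phi$-system is solvable.*

*(c) Every $\phi$-system of $m$ traders with linear objectives and $A_j=I$ is solvable.*

*If, in addition, $\Phi$ is finite and Lipschitz on $\mathbb R^n_+$, they are also equivalent to:*

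*(d) Every $\phi$-system of $m$ traders satisfying (N) is solvable.*

*Proof.* Theorem 1 shows that (a) implies (b), and (b) implies (c) and (d). Suppose that (a) fails. By Remark 3 we may take $m=n$.

If (C1) fails, let $\Theta=e/n$. Otherwise take $\Theta$ from Proposition 4. Put

$$V_i(x)=-\langle e_i,x\rangle,\qquad A_i=I,\qquad\phi_i=\phi\,\Theta_i,\qquad i=1,\dots,n.\tag{10}$$

In any solution $\pi>0$, since otherwise some $V_i$ has no minimum, and $x_i=(\phi_i(\pi)/\pi_i)e_i$. Thus $(PE)$ reads

$$0<\phi(\pi)\Theta(\pi)/\pi\in\partial\Phi_+(\pi).$$

The existence of a positive subgradient implies (C1), and then (5) contradicts (8). So (c) fails.

If $\Phi$ has Lipschitz constant $\ell$, then every subgradient $y$ of $\Phi_+$ satisfies $y\le\ell e$. Take $M>\ell$ and replace the objectives in (10) by $V_i(x)=\langle x-Me_i,x-Me_i\rangle$. These satisfy (N). Trader $i$ chooses $\min\{M,\phi_i(\pi)/\pi_i\}e_i$, and in a solution this coefficient is less than $M$. Hence $\pi>0$, the bundles are as before, and the same contradiction follows. ■

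Hypothesis (D) can be dropped if the division of $\phi$ may depend on the revenues of the $n$ markets. Let $\phi_j:\mathbb R^n_+\times\mathbb R^n_+\to(0,\infty)$ be continuous, with $\sum_j\phi_j(\pi,w)=\phi(\pi)$.

**Problem (P′):** Find $\pi,w,x_1,\dots,x_m\in\mathbb R^n_+$ which satisfy $(PM)_j$ with the budgets $\phi_j(\pi,w)$, together with $(PE)$ and $w=\pi\bullet\sum_jA_j^Tx_j$.

**Theorem 3.** *Let $\Phi$ and $\phi$ be as in Section 2. Problem (P′) has a solution for all $m$, all such budgets, and all $V_j,A_j$ satisfying (H1) and (H2), if and only if (C1) and (C2) hold.*

*Proof.* Condition (C1) is necessary by (10) with $\Theta=e/n$, so assume it. Put $X=\mathbb R^n_+\times\mathbb R^n_+$ and $\hat\Pi(w)=(\Pi(w),w)$, and regard $\phi$ as a function on $X$. Then (A) holds, $\hat\Pi$ is injective, and $\Omega$ is unchanged.

If (C2) fails, take $\Theta(\pi,w)$ from Proposition 4 and use (10). A solution would have $w=\phi(\pi)\Theta(\pi,w)$ and $\pi=\Pi(w)$, contrary to (8) for $\hat\Pi$.

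Now let (C2) hold, and suppose that (P′) has no solution. In Section 3 let $\phi_j,v_j,M_j$ and $\eta$ depend on $(\pi,w)$, and add $|w-\pi\bullet z|\le\eta$ to the definition of an $\eta$-solution. Both proofs there apply with $(\pi,w)$ as the parameter, and the added inequality gives $w=\pi\bullet z$ in the limit.

Define $W(\pi,w)$ by (7). Proposition 3 gives a fixed point of $\hat\Pi\circ W$. It satisfies (2) as in Theorem 1, and also $|w-\pi\bullet z|=n\varepsilon\le\eta$. This contradicts the choice of $\eta$. ■

## 7. Fixed supply

Let $\Phi=\langle S,\cdot\rangle$ with $S>0$. Then (C1) and (D) hold, and an inflation path is a path from $0$ to $\infty$ in $\{\pi>0:\langle S,\pi\rangle<\phi(\pi)\}$. We now ask how many traders are needed to turn such a path into an unsolvable system.

By a change of units we may assume that $S=e$. Then $\Pi$ is the identity, and $(PE)$ says that $z=\sum_jA_j^Tx_j$ satisfies $z\le e$ and $\langle\pi,z\rangle=|\pi|$.

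**Proposition 5.** *If $n\ge4$ and there is an inflation path, then some $\phi$-system of two traders satisfying (N) is unsolvable.*

*Proof.* Take $p$ and $\theta$ from Proposition 4. Put $p_1(s)=p(s)$, $p_2(s)=p(1-s)$, $f(s)=2s-s^2/2$, and

$$u_j(x)=\inf_{0<s<1}\big\{s^2/2+(2-s)\langle p_j(s),x\rangle\big\}.$$

Each $u_j$ is concave, nondecreasing and $2$-Lipschitz, and $u_j(x+te)\ge u_j(x)+t$ for $t\ge0$. At $x=\sigma e+d$ the expression in braces equals

$$f(\sigma)+(s-\sigma)^2/2+(2-s)\langle p_j(s),d\rangle.$$

Hence $u_j(\sigma e)=f(\sigma)$ for $\sigma\in[0,1]$. For $0<\sigma<1$, only parameters with $(s-\sigma)^2\le8|d|$ affect the infimum. So $u_j$ is differentiable at $\sigma e$, with gradient $(2-\sigma)p_j(\sigma)$.

Further, if $x_1+x_2\le e$ and $0<s<1$, then

$$u_1(x_1)\ge f(s)\ \Rightarrow\ \langle p(s),x_1\rangle\ge s\ \Rightarrow\ \langle p(s),x_2\rangle\le1-s\ \Rightarrow\ u_2(x_2)\le f(1-s).\tag{11}$$

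Let $A_j=I$, $\phi_1=\theta\phi$, $\phi_2=(1-\theta)\phi$, and

$$V_j(x)=-u_j(x)+3\sum_i(\langle e_i,x\rangle-2)^+.$$

These traders satisfy (N) by Remark 1.

Suppose that $(\pi,x_1,x_2)$ is a solution. Since $x_j\le e$, the point $x_j$ is a local, and hence global, maximizer of $u_j$ on the budget set. The budgets are positive, so $u_j(x_j)>0$. Write $u_1(x_1)=f(\sigma)$ with $0<\sigma\le1$. Letting $s\uparrow\sigma$ in (11) gives $u_2(x_2)\le f(1-\sigma)$, and so $\sigma<1$.

Thus $\sigma e$ and $(1-\sigma)e$ are at least as good as $x_1$ and $x_2$, respectively. Neither can cost less than the corresponding budget, since adding a small multiple of $e$ would improve it. Therefore

$$\sigma|\pi|\ge\phi_1(\pi),\qquad(1-\sigma)|\pi|\ge\phi_2(\pi),\qquad|\pi|=\langle\pi,x_1+x_2\rangle\le\phi(\pi).$$

All three inequalities must be equalities. Hence $|\pi|=\phi(\pi)$, $\sigma=\theta(\pi)$, and $\sigma e>0$ maximizes $u_1$ on the budget set. The gradient there is proportional to $\pi$. This gives $\pi=\phi(\pi)p(\theta(\pi))$, contrary to (8). ■

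With three goods the relative prices form a triangle, in which an inflation path may be forced to cross itself. Such a crossing can obstruct every construction with two traders.

**Proposition 6.** *For $n=3$ there is a total budget $\phi$ which has an inflation path, but for which every $\phi$-system of two traders with convex objectives is solvable.*

*Proof.* Choose affine coordinates $(\xi_1,\xi_2)$ on $\Delta$ in which $[-3,3]^2\subset\Delta^\circ$. Put

$$H=(-3,3)\times(-1,1),\qquad L=(-1,1)\times(-3,3),$$

$$N_1=H\cap\{\xi_1<-2\},\quad N_2=(-1,3)^2\cap\{\max(\xi_1,\xi_2)>2\},\quad N_3=L\cap\{\xi_2<-2\}.$$

The closures of $N_1,N_2,N_3$ are pairwise disjoint. Let $U$ consist of the points $rq$, with $r\ge0$ and $q\in\Delta$, for which $r<1$, or $r>7$, or $(q,r)$ lies in one of the sets

$$N_1\times(0,6),\quad H\times(5,6),\quad N_2\times(2,6),\quad L\times(2,3),\quad N_3\times(2,8).$$

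These five sets form a tunnel which passes underneath itself. Put

$$Z=\mathbb R^n_+\setminus U,\qquad\phi(\pi)=|\pi|+\operatorname{dist}(\pi,Z).\tag{12}$$

An inflation path runs through the tunnel. Fix a $\phi$-system of two traders with convex objectives.

**Step 1: the efficient frontier.** By (H2), the convex set $K_j=\{x\ge0:V_j(x)\le V_j(0),\ A_j^Tx\le2e\}$ is compact. Suppose that $A_j^Tx\le e$ and that $x$ minimizes $V_j$ on the intersection of $K_j$ with a budget set. By convexity, $x$ then minimizes $V_j$ on the whole budget set. So it will suffice to check optimality within $K_j$.

For $t_j\in[0,1]$ and $q\in\Delta$ let

$$K_j(t_j)=\{x\in K_j:V_j(x)\le(1-t_j)V_j(0)+t_j\min\nolimits_{K_j}V_j\},$$

$$c_j(q,t_j)=\min_{x\in K_j(t_j)}\langle q,A_j^Tx\rangle,\qquad G(t)=\max_{q\in\Delta}\,[c_1(q,t_1)+c_2(q,t_2)].$$

The function $c_j$ is concave and uniformly Lipschitz in $q$. In $t_j$ it is nondecreasing, convex and lower semicontinuous, hence continuous, and $c_j(q,0)=0$. By the minimax theorem,

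$$G(t)\le1\iff A_1^Tx_1+A_2^Tx_2\le e\ \text{ for some }x_j\in K_j(t_j).\tag{13}$$

If $G(1,1)\le1$, then $\pi=0$ gives a solution. Assume therefore that $G(1,1)>1$.

The set $T=\{t\in[0,1]^2:G(t)\le1\}$ is a compact convex neighbourhood of $0$ in $\mathbb R^2_+$. With each point it contains all smaller nonnegative points. For $s\in[0,1]$ let $t(s)$ be the last point of $T$ on the ray through $(s,1-s)$. Then $t(s)$ is continuous, because the reflections of $T$ in the axes form the unit ball of a norm. No point $t(s)$ is strictly smaller than another in both coordinates, so $t_1$ is nondecreasing and $t_2$ is nonincreasing. Put

$$s_0=\max(\{0\}\cup\{s:t_2(s)=1\}),\qquad s_1=\min(\{1\}\cup\{s:t_1(s)=1\}).$$

Since $(1,1)\notin T$, we have $s_0<s_1$. Also $G(t(s))=1$ on $J=[s_0,s_1]$. At $s_0$ either $t_1=0$ or $t_2=1$, and at $s_1$ either $t_2=0$ or $t_1=1$.

**Step 2: approximate solutions.** Fix $\varepsilon>0$. For $s\in J$ let $q(s)$ maximize

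$$c_1(q,t_1(s))+c_2(q,t_2(s))-\varepsilon\langle q,q\rangle$$

over $\Delta$. The maximizer is unique and continuous in $s$, and $1-\varepsilon\le c_1+c_2\le1$ there. On $[0,7]\times J$ define

$$F_j(r,s)=\phi_j(rq(s))-r\,c_j(q(s),t_j(s)).$$

Then

$$F_1+F_2\ge0\ \text{ everywhere},\qquad F_1+F_2\le7\varepsilon\ \text{ if }rq(s)\in Z.\tag{14}$$

Call $(r,s)$ *good* if, for each $j$, we have $F_j(r,s)\ge0$ and either $F_j(r,s)\le7\varepsilon$ or $t_j(s)=1$.

Suppose that a good pair exists for every $\varepsilon$. Letting $\varepsilon\to0$ along a subsequence gives $r,q,t$ such that

$$c_1(q,t_1)+c_2(q,t_2)=G(t)=1,\qquad\phi_j(rq)\ge r\,c_j(q,t_j),$$

with equality in the last relation unless $t_j=1$. Put $\pi=rq$ and take $x_j$ from (13). Then $\langle q,A_j^Tx_j\rangle=c_j(q,t_j)$, so $(PE)$ and the budget constraints hold.

If $t_j=1$, then $x_j$ minimizes $V_j$ on $K_j$. If $t_j<1$, suppose that an affordable $x\in K_j$ has $V_j(x)<V_j(x_j)$. For $\lambda<1$ close to $1$, the point $\lambda x$ lies in $K_j(t_j)$ and costs less than $\phi_j(\pi)=r\,c_j(q,t_j)$. This is impossible, so $(\pi,x_1,x_2)$ solves (P).

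**Step 3: a good pair exists.** Suppose that there is none for some $\varepsilon$. By (14), $F_1(r,s)\ne0$ whenever $rq(s)\in Z$. For such pairs let $g_r(s)\in\{+,-\}$ be the sign of $F_1(r,s)$, and leave it undefined otherwise.

We have $F_1(\cdot,s_0)>0$ on $[0,7]$. This is clear if $t_1(s_0)=0$. If $t_2(s_0)=1$, it holds because $F_1(0,s_0)>0$ and a zero would be a good pair. Likewise $F_2(\cdot,s_1)>0$, and so, by (14), a pair $(r,s_1)$ with $rq(s_1)\in Z$ and $F_1\ge0$ would be good. Hence $g_r(s_0)=+$ and $g_r(s_1)=-$ whenever these are defined.

The sign $g_1(s)$ is defined exactly when $q(s)\notin N_1$, and $g_7(s)$ exactly when $q(s)\notin N_3$. The sign $g_4(s)$ is defined exactly when $q(s)\notin N_1\cup N_2\cup N_3$. In this last case, continuity in $r$ gives

$$g_4(s)\ne g_1(s)\ \Rightarrow\ q(s)\in L,\qquad g_4(s)\ne g_7(s)\ \Rightarrow\ q(s)\in H.\tag{15}$$

Let $J_+$ be the set of $s\in J$ at which neither $g_1$ nor $g_7$ takes the value $-$, and define $J_-$ symmetrically. These sets are relatively open and disjoint, with $s_0\in J_+$ and $s_1\in J_-$. Put

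$$\alpha=\sup J_+,\qquad\beta=\inf(J_-\cap[\alpha,s_1]).$$

The interval $[\alpha,\beta]$ meets neither set. So on it $g_1$ and $g_7$ are defined, opposite and constant. There are two possibilities.

- Let $g_1=-$ and $g_7=+$. At points of $J_+$ near $\alpha$ the sign $g_1$ must be undefined, so $q(\alpha)\in\overline N_1$. Similarly, $q(\beta)\in\overline N_3$.
- Let $g_1=+$ and $g_7=-$. The same reasoning gives $q(\alpha)\in\overline N_3$ and $q(\beta)\in\overline N_1$.

Since $\overline N_1\cap L=\overline N_3\cap H=\emptyset$, in both cases (15) yields $g_4(\alpha)=-$ and $g_4(\beta)=+$. Hence $q$ enters $N_2$ on $[\alpha,\beta]$. Let $\alpha'$ and $\beta'$ be the first and last parameters in this interval with $q\in\overline N_2$. Then $g_4=-$ on $[\alpha,\alpha']$ and $g_4=+$ on $[\beta',\beta]$.

By (15), on one of these two intervals $q$ runs within $H$ between $\{\xi_1\le-2\}$ and $\{\xi_1\ge2\}$. On the other it runs within $L$ between $\{\xi_2\le-2\}$ and $\{\xi_2\ge2\}$. The two curves meet, by the Poincaré–Miranda theorem applied to their difference. Thus there are $s\le s'$ with

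$$q(s)=q(s'),\qquad F_1(4,s)<0<F_1(4,s').$$

But $t_1(s)\le t_1(s')$ and $c_1$ is nondecreasing in $t_1$, so $F_1(4,s)\ge F_1(4,s')$. This contradiction proves the proposition. ■

The dependence on the number of traders can now be described completely.

**Theorem 4.** *Let $\Phi=\langle S,\cdot\rangle$ with $S>0$, and fix $m,n\ge1$.*

*(i) Suppose that $n=1$, or that $m\ge2$ and $(m,n)\ne(2,3)$. Then, for every $\phi$, all $\phi$-systems of $m$ traders satisfying (N) are solvable if and only if there is no inflation path. In that case every $\phi$-system is solvable.*

*(ii) Suppose that $m=1$ and $n\ge2$, or that $(m,n)=(2,3)$. Then there is a $\phi$ with an inflation path for which every $\phi$-system of $m$ traders with convex objectives is solvable.*

*Proof.* (i) Sufficiency is Theorem 1. If $n\le3$, then $m\ge n$, and necessity follows from Theorem 2(d). If $n\ge4$, it follows from Proposition 5 and Remark 3.

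(ii) Proposition 6 covers $(m,n)=(2,3)$. Let $m=1$, $n\ge2$ and $S=e$. Take disjoint, nonempty, relatively open sets $N,N'\subset\Delta^\circ$, and put

$$Z=(\Delta\setminus N)\cup2(\Delta\setminus N'),\qquad\phi(\pi)=|\pi|+\operatorname{dist}(\pi,Z).$$

An inflation path passes through $N$ and $2N'$, but every ray of $\mathbb R^n_+$ issuing from $0$ meets $Z$.

By (H2), $V_1$ has a minimizer $x_1$ on $\{x\ge0:A_1^Tx\le e\}$. The origin is a Slater point. Hence there is $\lambda\ge0$ such that $x_1$ minimizes $V_1+\langle A_1\lambda,\cdot\rangle$ on $\mathbb R^n_+$ and $\langle A_1\lambda,x_1\rangle=|\lambda|$. If $\lambda=0$, then $(0,x_1)$ solves (P). Otherwise choose $\pi\in Z$ on the ray through $\lambda$. Then $\langle A_1\pi,x_1\rangle=|\pi|=\phi(\pi)$, and $(\pi,x_1)$ solves (P). ■

## 8. Examples

**Example 1.** Let $n=2$ and $\Phi=\langle e,\cdot\rangle$. Define $\phi$ by (12), where $U\subset\mathbb R^2_+$ is the union of $\{|\pi|<1\}$ and the sectors

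$$\Big\{\pi:\ 0<|\pi|<k+1,\ \ \frac1{2k+1}<\frac{\pi_1}{|\pi|}<\frac1{2k}\Big\},\qquad k=1,2,\dots$$

The total budget exceeds the value of supply exactly on $U$. This set is connected, unbounded and contains $0$, so neither part of Corollary 1 applies. However, a path to infinity in $U$ would eventually stay in a single sector, and each sector is bounded. Hence there is no inflation path, and every $\phi$-system is solvable.

**Example 2.** Let $\Phi(\tau)=\frac12\langle\tau,\tau\rangle$ and $\phi(\tau)=1+c\langle\tau,\tau\rangle$, with $c\ge0$. Condition (1) holds exactly for $c<1/2$. The supply is $y=\pi$, so an inflation path exists exactly for $c\ge1$. By Theorem 2, all $\phi$-systems are solvable if and only if $c<1$.

This example also shows that the Lipschitz assumption in Theorem 2(d) cannot simply be omitted. Under (N) there is $M$ such that $\langle A_j\pi,x\rangle\le M|\pi|$ whenever $V_j(x)\le V_j(0)$. Replacing $\phi_j$ by $\min\{\phi_j,M|\pi|+1\}$ leaves the solutions unchanged, and the new total satisfies (1). So systems satisfying (N) are solvable for every $c$.
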